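# Dynamic consistency and decision making beyond vacuous belief

Claude

*Autonomous unpublished manuscript*

## Abstract

Giang characterized the monotone, continuous and sequentially consistent certainty equivalence operators for vacuous belief: each returns the median of the worst outcome, the best outcome and a constant. This characterization is extended to all belief functions and all closed convex sets of probabilities on finite frames, under an arbitrary act-independent conditioning rule. The main step uses neither order nor continuity. On any outcome set, an operator that respects constant acts and relabeling, and is consistent for all partitions, must combine the possible outcomes by a semilattice operation. If consistency is required only of beliefs with imprecision at most $\delta>0$, the conclusion holds for those beliefs. For monotone continuous operators on $[0,1]$, inconsistency at most $\varepsilon$ implies distance at most $15\varepsilon$ from one of Giang's rules. Finally, the monotone continuous consistent operators are characterized in every framework in which a belief can be extended by a vacuous binary variable.

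## 1 INTRODUCTION

An agent who folds back a decision tree replaces each subtree by its certainty equivalent and evaluates what remains. The procedure is sound if the answer does not depend on how the tree was cut. For expected utility this is the law of iterated expectation. For other models the property is called sequential consistency [16].

Giang [5] studied this property for an agent who knows only which states are possible. Under mild conditions, a consistent agent has a fixed anchor $a$ and values an act at the point nearest to $a$ between its worst and best outcomes. He proposed to use this formula as a test. A decision model for belief functions, sets of probabilities or possibility measures should reduce to it when belief becomes vacuous.

That test concerns one belief on each frame. It leaves open what a consistent agent can do when she has some information. One might hope for a model that equals expected utility for a single probability and the anchor rule under ignorance. Failing that, one might change the conditioning rule, allow interval-valued utilities, demand consistency only when beliefs are almost precise, or tolerate a small inconsistency.

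In this paper, I show that for belief functions and for closed convex sets of probabilities none of these measures is enough. Suppose that an operator, defined on all finite frames, respects constant acts and relabeling and is consistent for all partitions. Then it evaluates every belief as if it were vacuous on the possible states. This holds for any outcome set and any act-independent conditioning rule, and it holds within the class of beliefs of arbitrarily small positive imprecision (theorem 2). For monotone continuous operators on $[0,1]$ it yields Giang's formula, and the conclusion is stable, with a constant independent of the frame (theorem 3). I then characterize the monotone continuous consistent operators in any framework that allows a vacuous binary variable to be added (theorem 4). Giang's theorem is the case in which all beliefs are vacuous.

## 2 REPRESENTATION OF BELIEF

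A *frame* is a nonempty finite set of states. A frame lists only the states that the agent has not ruled out, so outcomes on impossible states play no role. The following definition covers plausibility measures [9] as well as sets of probabilities.

**Definition 1** *A framework $\mathcal C$ assigns to each frame $\Omega$ a set $\mathcal C(\Omega)$ of beliefs, and to each surjection $\varphi:\Omega\to\Omega'$ a map $\varphi_*:\mathcal C(\Omega)\to\mathcal C(\Omega')$, such that $\mathrm{id}_*=\mathrm{id}$ and $(\psi\circ\varphi)_*=\psi_*\circ\varphi_*$.*

I call $\varphi_*\Delta$ the *image* of $\Delta$. The *restriction* $\Delta^{\mathcal H}$ to a partition $\mathcal H$ is the image under the map sending each state to its cell. The *marginals* of a belief on a product are its images under the projections.

Two frameworks are central. The framework $\mathbf B$ consists of the belief functions [18] whose foci cover the frame. Here $\varphi_*$ moves the mass $m(B)$ of each focus $B$ to $\varphi(B)$. The framework $\mathbf K$ consists of the *credal sets*. These are the nonempty closed convex sets of probabilities in which each state has positive probability under some member. Images are taken member by member.

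A belief function can be identified with the credal set of all mixtures $\sum_B m(B)P_B$, where $P_B$ is any probability on $B$. This identification commutes with images, so $\mathbf B$ is a subframework of $\mathbf K$. On two-point frames they coincide. A belief there is an interval $[b,p]$ for the probability of the first state, with $p>0$ and $b<1$.

The vacuous belief $\mathcal{IG}_\Omega$ has $\Omega$ as its only focus. Its images are vacuous, so the vacuous beliefs form a framework $\mathbf V$. I write $\lambda_\Omega$ for the uniform probability and $\mathbf 1_\omega$ for the point mass at $\omega$.

**Definition 2** *The imprecision of $\Delta\in\mathbf K(\Omega)$ is*
$$\iota(\Delta)=1-\sum_{\omega\in\Omega}\min_{P\in\Delta}P(\omega).$$

Imprecision lies in $[0,1]$, vanishes exactly for single probabilities, and does not increase under images. For a belief function it is the total mass of the foci that are not singletons.

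**Definition 3** *A conditioning operator for $\mathcal C$ assigns to each $\Delta\in\mathcal C(\Omega)$ and each nonempty $A\subseteq\Omega$ a nonempty set $A^*\subseteq A$ and a belief $\Delta_A\in\mathcal C(A^*)$. It is* full *if $A^*=A$ for all $\Delta$ and $A$.*

No relation between $\Delta_A$ and $\Delta$ is required. The operator need not commute with relabeling, agree with Bayes' rule on probabilities, or keep vacuous belief vacuous.

Dempster's rule is full. So is the rule that takes the closure of the set of Bayesian conditionals of the members $P$ with $P(A)>0$. The geometric rule, which keeps only the foci inside $A$, is not full: with foci $\{1\}$ and $\{2,3\}$, conditioning on $\{1,2\}$ eliminates state 2.

## 3 DECISION UNDER UNCERTAINTY

Let $\mathcal U$ be a set of outcomes with at least two elements. An *act* is a map $f:\Omega\to\mathcal U$. A certainty equivalence operator, or *ce operator*, assigns an outcome $\mathcal E(\Delta,f)\in\mathcal U$ to every belief and act on every frame. If $f$ is defined on a set larger than the frame of $\Delta$, it is understood to be restricted to that frame. The act equal to $x$ on $A$ and $y$ elsewhere is written $x_Ay$.

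**Unanimity** $\mathcal E(\Delta,x)=x$ for each constant act $x$.

**Relabeling** $\mathcal E(\varphi_*\Delta,g)=\mathcal E(\Delta,g\circ\varphi)$ for each bijection $\varphi$.

The next two properties are used only when $\mathcal U=[0,1]$.

**Monotonicity** If $f\le g$ pointwise, then $\mathcal E(\Delta,f)\le\mathcal E(\Delta,g)$.

**Continuity** $\mathcal E(\Delta,f)$ is continuous in each outcome $f(\omega)$ separately.

No regularity in $\Delta$ is assumed anywhere. The consistency condition is that of [5].

**Definition 4** *$\mathcal E$ is sequentially consistent at $\Delta$ if, for every act $f$ and every partition $\mathcal H$ of the frame,*
$$\mathcal E(\Delta,f)=\mathcal E\big(\Delta^{\mathcal H},\,A\mapsto\mathcal E(\Delta_A,f)\big).\tag{1}$$
*It is sequentially consistent if this holds at every $\Delta$.*

For $\mathcal U=[0,1]$ and $a\in[0,1]$, the *anchor rule* is
$$\mathcal M_a(f)=\operatorname{med}(\min f,\ a,\ \max f).$$
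Write $\vee,\wedge$ for maximum and minimum, and put $z^+=z\vee a$ and $z^-=z\wedge a$. Then $z=z^++z^--a$, and
$$\mathcal M_a(f)^+=\min_\omega f(\omega)^+,\qquad \mathcal M_a(f)^-=\max_\omega f(\omega)^-.\tag{2}$$
A *semilattice operation* is a commutative, associative and idempotent binary operation. By (2), $\operatorname{med}(x,a,y)$ is one, and $\mathcal M_a(f)$ is the result of applying it to all the outcomes of $f$.

In Giang's theorem, *Range* means that the value of an act depends only on its worst and best outcomes.

**Theorem 1 (Giang [5, Theorem 3])** *Let $\mathcal U=[0,1]$, and let the conditional of $\mathcal{IG}_\Omega$ on $A$ be $\mathcal{IG}_A$. A ce operator on $\mathbf V$ satisfies Unanimity, Range, Monotonicity, Continuity and Sequential consistency iff it is an anchor rule.*

To go beyond $\mathbf V$, I need two lemmas. They hold in every framework and for every outcome set. Both assume Unanimity and Relabeling.

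**Lemma 1** *Suppose $\mathcal E$ is sequentially consistent at $\Delta$.*

*(i) $\mathcal E(\varphi_*\Delta,g)=\mathcal E(\Delta,g\circ\varphi)$ for every surjection $\varphi$.*

*(ii) For nonempty $A$, the value $\mathcal E(\Delta,f)$ does not change if all outcomes of $f$ on $A$ are replaced by $\mathcal E(\Delta_A,f)$.*

**Proof:** For (i), apply (1) to the partition into fibers of $\varphi$. The act $g\circ\varphi$ is constant on each cell, and the restriction is a relabeling of $\varphi_*\Delta$. For (ii), take the partition into $A$ and the singletons outside $A$. By Unanimity, the old and new acts have the same conditional value on each cell. ∎

The second lemma is the reason that no assumption on conditioning is needed. When the cells of a partition are interchangeable, consistency itself dictates what may be substituted for them.

**Lemma 2** *Let $J$ be a finite abelian group. Let $\Gamma$ be a belief on $S\times J$ that is invariant under all shifts $(s,j)\mapsto(s,j+k)$, with marginals $\Delta$ on $S$ and $\Theta$ on $J$. If $\mathcal E$ is sequentially consistent at $\Gamma$, then*
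$$\mathcal E(\Gamma,f)=\mathcal E\big(\Theta,\ j\mapsto\mathcal E(\Delta,f(\cdot,j))\big).\tag{3}$$

**Proof:** Call $S\times\{j\}$ column $j$. For $g:S\to\mathcal U$, let $H(g)$ be the value of the act $(s,0)\mapsto g(s)$ under the conditional of $\Gamma$ on column 0. By lemma 1(ii), column 0 of any act $f$ can be replaced by the constant $H(f(\cdot,0))$.

Shifting an act does not change its value, by Relabeling. Hence column $j$ can be replaced by $H(f(\cdot,j))$, with the same function $H$. Replacing the columns one at a time and using lemma 1(i) gives
$$\mathcal E(\Gamma,f)=\mathcal E\big(\Theta,\ j\mapsto H(f(\cdot,j))\big).$$
Now take $f(s,j)=g(s)$. The left side is $\mathcal E(\Delta,g)$ by lemma 1(i), and the right side is $H(g)$ by Unanimity. Thus $H=\mathcal E(\Delta,\cdot)$. ∎

For an illustration, take a $2\times2$ frame whose two rows are foci of mass $1/2$. A bet on the diagonal is a bet under ignorance, because each focus meets both the diagonal and its complement. Formula (3) evaluates each column of this bet as a fair coin toss. So a consistent agent cannot distinguish a fair coin from ignorance.

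## 4 DYNAMIC CONSISTENCY OF DECISION WITH IMPRECISE BELIEF

The main result extends this observation to every belief, and shows that any positive amount of imprecision suffices.

**Theorem 2** *Let $\mathcal C$ be $\mathbf B$ or $\mathbf K$, with any conditioning operator and any outcome set $\mathcal U$. Let $\mathcal E$ satisfy Unanimity and Relabeling.*

*(i) Let $0<\delta\le1$. If $\mathcal E$ is sequentially consistent at every $\Delta$ with $\iota(\Delta)\le\delta$, then there is a semilattice operation $\oplus$ on $\mathcal U$ such that, for all these $\Delta$ and all acts $f$,*
$$\mathcal E(\Delta,f)=\bigoplus_{\omega\in\Omega}f(\omega).\tag{4}$$

*(ii) $\mathcal E$ is sequentially consistent iff the conditioning operator is full and, for some semilattice operation, (4) holds for all $\Delta$ and $f$.*

Part (i) is false for $\delta=0$, as expected value with Bayesian conditioning shows.

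**Lemma 3** *Under the hypothesis of (i), let $\Theta$ be a translation-invariant belief function on a finite abelian group $J$, with $\iota(\Theta)\le\delta$. Then $\mathcal E(\Theta,f)=\mathcal E(\lambda_J,f)$ for all $f$.*

**Proof:** (lemma) Let $m$ be the mass function of $\Theta$. Define $\Gamma$ on $J\times J$ by giving mass $m(B)/|J|$ to $\{s\}\times B$ for each $s\in J$ and each focus $B$. Then $\iota(\Gamma)=\iota(\Theta)$, the marginals are $\lambda_J$ and $\Theta$, and $\Gamma$ is invariant under shifts of the second coordinate. Its image under $(s,j)\mapsto s+j$ is $\Theta$. Lemmas 1(i) and 2, applied to the act $f(s+j)$, give
$$\mathcal E(\Theta,f)=\mathcal E\big(\Theta,\ j\mapsto\mathcal E(\lambda_J,f(\cdot+j))\big).$$
By Relabeling, the inner value is $\mathcal E(\lambda_J,f)$ for every $j$. Unanimity completes the proof. ∎

**Proof:** (theorem) Every belief to which the lemmas are applied in steps 1–5 has imprecision at most $\delta$. I use lemma 1(i) without further mention.

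*Step 1: rational odds do not matter.* For rational $q\in(0,1)$, let $M_q(x,y)$ be the value of the act $(x,y)$ under the probability $(q,1-q)$. Fix a rational $t\in(0,1/2)$, and rationals $q,q'$ with
$$t\le q<q'\le1-t,\qquad r:=q'-q\le\delta t/3 .$$
Put $\eta=3r/t\le\delta$. Let $N$ be a common denominator of $t$, $q-t/3$ and $q'-2t/3$.

In $J=\mathbb Z_N\times\mathbb Z_3$, call the sets $\{i\}\times\mathbb Z_3$ blocks. Let $\Theta$ give mass $\eta/N$ to each block and mass $(1-\eta)/(3N)$ to each singleton. It is translation-invariant and has imprecision $\eta$. Choose two events as follows.

- $C$ consists of $(q-t/3)N$ whole blocks and one point from each of $tN$ other blocks.
- $C'$ consists of $(q'-2t/3)N$ whole blocks and two points from each of $tN$ other blocks.

The bounds on $q$ and $q'$ make both choices possible. We have $\lambda_J(C)=q$ and $\lambda_J(C')=q'$. Under $\Theta$,
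$$[Bel(C),Pl(C)]=[q-r,\ q+2r]=[q'-2r,\ q'+r]=[Bel(C'),Pl(C')].$$
So the two events induce the same belief on a two-point frame. By lemma 3,
$$M_q(x,y)=\mathcal E(\Theta,x_Cy)=\mathcal E(\Theta,x_{C'}y)=M_{q'}(x,y).$$

Any two rationals in $(0,1)$ lie in some $[t,1-t]$ and are joined there by finitely many such steps. Hence $M_q$ does not depend on $q$. Denote it by $\oplus$. It is idempotent by Unanimity, and commutative by Relabeling at $q=1/2$.

*Step 2: uniform probabilities.* Let $P'$ be a strictly positive probability on a frame $S$, and let $\omega$ be a state inside or outside $S$. For rational $q=k/N\in(0,1)$, put $P=qP'+(1-q)\mathbf 1_\omega$ on $S\cup\{\omega\}$.

Define $\psi$ on $S\times\mathbb Z_N$ by $\psi(s,j)=s$ on $k$ of the columns and $\psi(s,j)=\omega$ on the others. It sends $P'\otimes\lambda_{\mathbb Z_N}$ to $P$. Lemma 2, applied to $f\circ\psi$, and step 1 give
$$\mathcal E(P,f)=\mathcal E(P',f)\oplus f(\omega).\tag{5}$$

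By induction, the value of $(x_1,\dots,x_n)$ under the uniform probability is $(\cdots(x_1\oplus x_2)\cdots)\oplus x_n$. Relabeling for $n=3$ gives $(x\oplus y)\oplus z=(y\oplus z)\oplus x$, so $\oplus$ is associative.

Write $\sigma(f)$ for the right side of (4). Formula (4) now holds for uniform probabilities. By lemma 3, it also holds for translation-invariant belief functions of imprecision at most $\delta$.

*Step 3: all probabilities.* Let $\Delta$ be a single probability or, if $\mathcal C=\mathbf K$, any credal set with $\iota(\Delta)\le\delta$. Identify its frame with $\mathbb Z_n$. The belief $\{R\otimes\lambda_{\mathbb Z_n}:R\in\Delta\}$ has imprecision $\iota(\Delta)$ and is invariant under shifts of the second coordinate. Its image under addition is $\lambda_{\mathbb Z_n}$. Lemma 2 and step 2 give
$$\sigma(f)=\bigoplus_j\mathcal E(\Delta,f(\cdot+j)).$$
The term $j=0$ is $\mathcal E(\Delta,f)$, so
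$$\mathcal E(\Delta,f)\oplus\sigma(f)=\sigma(f).\tag{6}$$

Now let $P$ be a probability on $\Omega$ and $\omega\in\Omega$. For a rational $q$ with $0<1-q<P(\omega)$, we can write $P=qP'+(1-q)\mathbf 1_\omega$ with $P'$ strictly positive. Then (5) implies $\mathcal E(P,f)\oplus f(\omega)=\mathcal E(P,f)$. This holds for every $\omega$, so $\mathcal E(P,f)\oplus\sigma(f)=\mathcal E(P,f)$. Comparison with (6) gives $\mathcal E(P,f)=\sigma(f)$.

*Step 4: belief functions.* Let $\Delta$ have mass function $m$, foci $B_1,\dots,B_k$ and $\iota(\Delta)\le\delta$. Put $n=|\Omega|$ and $S=\{1,\dots,k\}$. Choose $\psi:S\times\mathbb Z_n\to\Omega$ so that $\psi(i,\cdot)$ maps onto $B_i$. Since the foci cover $\Omega$, $\psi$ is surjective.

Define $\Gamma$ on $S\times\mathbb Z_n$ row by row. If $|B_i|>1$, the row $\{i\}\times\mathbb Z_n$ is a focus of mass $m(B_i)$. If $|B_i|=1$, each point of that row has mass $m(B_i)/n$.

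Then $\iota(\Gamma)=\iota(\Delta)$, $\psi_*\Gamma=\Delta$, and $\Gamma$ is shift-invariant. Its first marginal is a probability and its second is a translation-invariant belief function. Lemma 2 and steps 2 and 3 give
$$\mathcal E(\Delta,f)=\bigoplus_j\bigoplus_i f(\psi(i,j))=\sigma(f).$$
This proves (i) for $\mathbf B$.

*Step 5: credal sets.* Let $\Delta\in\mathbf K(\Omega)$ have imprecision $\eta\in(0,\delta]$, and put $\mu(\omega)=\min_{R\in\Delta}R(\omega)$. Then $\Delta=\mu+\eta K$ for a compact convex set $K$ of probabilities. By convexity, $\Delta$ has a strictly positive member $P=\mu+\eta Q$, with $Q\in K$.

Let $S$ be the disjoint union of $\Omega$ and $\Omega\times\Omega$. On $S\times\mathbb Z_2$, let $\Gamma$ be the convex hull of the probabilities
$$\mu\otimes\lambda_{\mathbb Z_2}+\eta\,(R\otimes Q)\otimes\mathbf 1_j,\qquad R\in K,\ j\in\mathbb Z_2.$$
Here $\mu$ lives on the first part of $S$ and $R\otimes Q$ on the second. Delete from $S$ the points that have probability zero under all members. Then $\Gamma$ is a shift-invariant credal set with $\iota(\Gamma)\le\eta$. Its marginal on $\mathbb Z_2$ is a translation-invariant belief function.

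Put $\psi(\omega,j)=\omega$ and $\psi((\omega_0,\omega_1),j)=\omega_j$. The image $\psi_*\Gamma$ is the convex hull of $\Delta\cup\{P\}$, which is $\Delta$. The maps $\psi(\cdot,0)$ and $\psi(\cdot,1)$ send the marginal of $\Gamma$ on $S$ to $\Delta$ and to $P$, respectively. All three maps are onto $\Omega$, because neither $\Delta$ nor $P$ has a null state. Lemma 2, step 3 and (6) now give
$$\mathcal E(\Delta,f)=\mathcal E(\Delta,f)\oplus\mathcal E(P,f)=\mathcal E(\Delta,f)\oplus\sigma(f)=\sigma(f).$$
This completes (i).

*Step 6: part (ii).* If the conditioning operator is full, (4) satisfies (1) by commutativity and associativity. Conversely, consistency gives (4) by (i) with $\delta=1$.

Suppose that $\omega\in A\setminus A^*$ for some $\Delta$ and $A$. For distinct outcomes $x,y$, the element $x\oplus y$ cannot equal both, so name them so that $x\oplus y\ne y$. Take the act $x_{\{\omega\}}y$ and a partition with $A$ as a cell. The left side of (1) is $x\oplus y$. Every conditional value is $y$, so the right side is $y$. This contradiction shows that the operator is full. ∎

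From now on $\mathcal U=[0,1]$. I treat exact and approximate consistency together.

**Definition 5** *The defect $\varepsilon$ of $\mathcal E$ is the supremum of the absolute difference between the two sides of (1), over all beliefs, acts and partitions.*

Let $\kappa$ be the supremum of $|\mathcal E(\varphi_*\Delta,g)-\mathcal E(\Delta,g\circ\varphi)|$ over all beliefs, surjections and acts. Under Unanimity and Relabeling, the proof of lemma 1(i) shows that $\kappa\le\varepsilon$. Lower expectation, upper expectation and their weighted averages have $\kappa=0$.

**Lemma 4** *Let $\mathcal C$ contain $\mathbf V$ and have any conditioning operator. Let $\mathcal E$ satisfy Unanimity, Relabeling, Monotonicity and Continuity. Put $\gamma(x,y)=\mathcal E(\mathcal{IG}_{\{1,2\}},(x,y))$. There is $a\in[0,1]$ such that, for all $z$,*
$$\gamma(z,1)\le(z\vee a)+2(\varepsilon+\kappa),\qquad \gamma(0,z)\ge(z\wedge a)-2(\varepsilon+\kappa).\tag{7}$$
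*If $\varepsilon=0$, then $\mathcal E(\mathcal{IG}_\Omega,f)=\mathcal M_a(f)$ for all $\Omega$ and $f$.*

**Proof:** By Relabeling, $\gamma$ is symmetric. Let $G(x,y)$ be the value of $(x,y)$ under the conditional of $\mathcal{IG}_{\{1,2,3\}}$ on $\{1,2\}$, and set $a=G(0,1)$.

Let $x\le y$ and $c=G(x,y)$, so that $x\le c\le y$. The acts $(x,y,x)$ and $(x,y,y)$ both have value within $\kappa$ of $\gamma(x,y)$. The partition $\{\{1,2\},\{3\}\}$ shows that their values are within $\varepsilon$ of $\gamma(x,c)$ and $\gamma(c,y)$, respectively. Since $\gamma(x,c)\le c\le\gamma(c,y)$,
$$\gamma(c,y)\le c+2(\varepsilon+\kappa),\qquad\gamma(x,c)\ge c-2(\varepsilon+\kappa).$$

By Continuity, $G(\cdot,1)$ takes every value in $[a,1]$ and $G(0,\cdot)$ takes every value in $[0,a]$. This proves the first inequality of (7) for $z\ge a$ and the second for $z\le a$. Monotonicity gives the other cases.

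If $\varepsilon=0$, then for $x\le y$ we obtain $x\vee(y\wedge a)\le\gamma(x,y)\le y\wedge(x\vee a)$. Both bounds equal $\operatorname{med}(x,a,y)$. Finally, a nonconstant act $f$ lies between two acts whose set of outcomes is exactly $\{\min f,\max f\}$. By lemma 1(i), both have value $\gamma(\min f,\max f)$. ∎

**Corollary 1** *If $\mathcal E$ in theorem 2(i) also satisfies Monotonicity and Continuity, then (4) is an anchor rule. In particular, on $\mathbf B$ or $\mathbf K$ with any full conditioning operator, $\mathcal E$ satisfies Unanimity, Relabeling, Monotonicity, Continuity and Sequential consistency iff there is $a\in[0,1]$ such that $\mathcal E(\Delta,f)=\mathcal M_a(f)$ for all $\Delta$ and $f$.*

**Proof:** Regard $\sigma$ as an operator on $\mathbf V$ with full conditioning. It has defect zero. It is monotone and continuous because $\sigma(f)=\mathcal E(\lambda_\Omega,f)$. Lemma 4 shows that it is an anchor rule. The converse follows from (2) and theorem 2(ii). ∎

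The next theorem shows that this conclusion survives small violations of (1).

**Theorem 3** *Let $\mathcal C$ be $\mathbf B$ or $\mathbf K$, with any conditioning operator. Let $\mathcal E$ satisfy Unanimity, Relabeling, Monotonicity and Continuity, and have defect $\varepsilon$. There is $a\in[0,1]$ such that, for all $\Delta$ and $f$,*
$$|\mathcal E(\Delta,f)-\mathcal M_a(f)|\le6\varepsilon+9\kappa\le15\varepsilon.\tag{8}$$

**Proof:** Take $a$ from lemma 4. Assume $|\Omega|\ge2$, since otherwise Unanimity applies. Let $f$ attain its minimum $x$ at $\omega$. Write $W(b,p)$ for the value of the act $(x,1)$ under the two-point belief $[b,p]$.

First I bound $W(0,1/n)$ for $n\ge2$. On $\{1,\dots,n\}^2$, let $\Gamma$ have the rows as foci, each of mass $1/n$. Let $D$ be the diagonal. The restriction of $\Gamma$ to $D$ and its complement is vacuous, so $\mathcal E(\Gamma,x_D1)\le\gamma(x,1)+\kappa$.

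Choose a column $j$ on which the conditional value $c$ of $x_D1$ is smallest. For the partition into columns, the right side of (1) is at least $c$. By (7),
$$c\le\gamma(x,1)+\kappa+\varepsilon\le(x\vee a)+3\varepsilon+3\kappa.$$

The act $e=x_{\{(j,j)\}}1$ agrees with $x_D1$ on column $j$ and equals 1 elsewhere. The restriction of $\Gamma$ to column $j$ and its complement is vacuous. Using this partition and (7),
$$\mathcal E(\Gamma,e)\le\gamma(c,1)+\varepsilon\le(x\vee a)+6\varepsilon+5\kappa.$$
The state $(j,j)$ has probability interval $[0,1/n]$. Therefore
$$W(0,1/n)\le(x\vee a)+6\varepsilon+6\kappa.$$

Now let $[b,p]$ be the probability interval of $\omega$ under $\Delta$. Choose $n\ge2$ with $\theta=1/(np)\le1$. Define a belief function $\Lambda$ on $\{1,2,3\}$ by the following masses.

| set | $\{1,2\}$ | $\{2\}$ | $\{1,2,3\}$ | $\{2,3\}$ | $\{3\}$ |
|---|---|---|---|---|---|
| mass | $\theta b$ | $(1-\theta)b$ | $\theta(p-b)$ | $(1-\theta)(p-b)$ | $1-p$ |

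The three states have plausibilities $1/n$, $p$ and $1-b$, all positive. The event $\{1,2\}$ has interval $[b,p]$, and $\{1\}$ has interval $[0,1/n]$. By Monotonicity and the definition of $\kappa$,
$$\begin{aligned}\mathcal E(\Delta,f)&\le\mathcal E(\Delta,x_{\{\omega\}}1)\le W(b,p)+\kappa\le\mathcal E(\Lambda,(x,x,1))+2\kappa\\&\le\mathcal E(\Lambda,(x,1,1))+2\kappa\le W(0,1/n)+3\kappa\le(x\vee a)+6\varepsilon+9\kappa.\end{aligned}$$

Also $\mathcal E(\Delta,f)\le\max f$, and $\mathcal M_a(f)=(\max f)\wedge(x\vee a)$. This proves the upper bound in (8). For the lower bound, apply the same argument to the operator $1-\mathcal E(\Delta,1-f)$. It has the same $\varepsilon$ and $\kappa$, and it satisfies (7) with $1-a$ in place of $a$. ∎

For full conditioning there is a reverse estimate. Suppose $\mathcal E$ is everywhere within $\beta$ of $\mathcal M_a$. The anchor rule is consistent and 1-Lipschitz in the maximum norm. Replacing $\mathcal E$ by $\mathcal M_a$ in its three positions in (1) therefore gives $\varepsilon\le3\beta$. So the defect and the distance to the family of anchor rules agree up to absolute constant factors.

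**Corollary 2** *If an operator as in theorem 3 equals expected value on single probabilities, its defect is at least $1/30$, whatever the conditioning operator. If $\kappa=0$, the defect is at least $1/12$.*

**Proof:** The expected value of the act $(0,1)$ ranges over $(0,1)$, while $\mathcal M_a$ gives it the value $a$. Hence $6\varepsilon+9\kappa\ge\max(a,1-a)\ge1/2$. ∎

## 5 DYNAMIC CONSISTENCY IN OTHER FRAMEWORKS

Other frameworks do admit consistent operators that respond to degrees of belief. I characterize them under one assumption: the agent can add to her description of the world a binary variable about which she knows nothing.

**Definition 6** *A framework containing $\mathbf V$ is* extensible *if each $\Delta\in\mathcal C(\Omega)$ has an extension $\Delta^\dagger\in\mathcal C(\Omega\times\mathbb Z_2)$ with the following properties. Its marginals are $\Delta$ and $\mathcal{IG}_{\mathbb Z_2}$. For each single $\omega$, it is invariant under the exchange of $(\omega,0)$ and $(\omega,1)$.*

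For $\mathbf V$ and $\mathbf B$, replace each focus $B$ by $B\times\mathbb Z_2$. For $\mathbf K$, take all probabilities whose first marginal lies in $\Delta$. For possibility distributions, whose images are formed by taking maxima, put $\pi^\dagger(\omega,j)=\pi(\omega)$.

**Definition 7** *A discount system with anchor $a$ assigns to each $\Delta\in\mathcal C(\Omega)$ and $\omega\in\Omega$ continuous nondecreasing maps $u^\Delta_\omega:[a,1]\to[a,1]$ and $\ell^\Delta_\omega:[0,a]\to[0,a]$. With $u^\Delta_A=\min_{\omega\in A}u^\Delta_\omega$ and $\ell^\Delta_A=\max_{\omega\in A}\ell^\Delta_\omega$, the following must hold.*

*(D1) $u^\Delta_\Omega$ and $\ell^\Delta_\Omega$ are identity maps, and some $\omega$ has $u^\Delta_\omega(a)=\ell^\Delta_\omega(a)=a$.*

*(D2) $u^{\varphi_*\Delta}_{\omega'}=u^\Delta_{\varphi^{-1}(\omega')}$ for every surjection $\varphi$, and likewise for $\ell$.*

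*(D3) $u^\Delta_\omega=u^\Delta_A\circ u^{\Delta_A}_\omega$ for $\omega\in A$, and likewise for $\ell$. For $\omega\notin A^*$, read $u^{\Delta_A}_\omega$ as the constant 1 and $\ell^{\Delta_A}_\omega$ as the constant 0.*

The map $u_\omega^\Delta$ weakens a state as a threat, and $\ell_\omega^\Delta$ weakens it as an opportunity. Condition (D3) is a chain rule.

**Theorem 4** *Let $\mathcal C$ be extensible, with any conditioning operator, and let $\mathcal U=[0,1]$. A ce operator satisfies Unanimity, Relabeling, Monotonicity, Continuity and Sequential consistency iff, for some $a\in[0,1]$ and some discount system with anchor $a$,*
$$\mathcal E(\Delta,f)=\min_\omega u^\Delta_\omega\big(f(\omega)\vee a\big)+\max_\omega\ell^\Delta_\omega\big(f(\omega)\wedge a\big)-a.\tag{9}$$

**Proof:** ($\Leftarrow$) The minimum in (9) is at least $a$ and the maximum is at most $a$. Let $\omega_0$ be the state given by (D1). If $f(\omega_0)\le a$, the minimum equals $a$. If $f(\omega_0)\ge a$, the maximum equals $a$. Hence
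$$\mathcal E(\Delta,f)^+=\min_\omega u^\Delta_\omega(f(\omega)^+),\qquad\mathcal E(\Delta,f)^-=\max_\omega\ell^\Delta_\omega(f(\omega)^-).\tag{10}$$

Monotonicity and Continuity are immediate from (9). Unanimity follows from (D1), and Relabeling from (D2). Let $z$ be the right side of (1). By (10), (D2) and (D3),
$$z^+=\min_{A\in\mathcal H}u^\Delta_A\Big(\min_{\omega\in A}u^{\Delta_A}_\omega(f(\omega)^+)\Big)=\min_{\omega\in\Omega}u^\Delta_\omega(f(\omega)^+)=\mathcal E(\Delta,f)^+.$$
In the same way $z^-=\mathcal E(\Delta,f)^-$. This proves (1).

($\Rightarrow$) By lemma 4, $\mathcal E$ equals some $\mathcal M_a$ on $\mathbf V$. Write $x\oplus y=\operatorname{med}(x,a,y)$ and $F=\mathcal E(\Delta,\cdot)$. By lemma 2, the act with columns $f$ and $g$ has value $F(f)\oplus F(g)$ under $\Delta^\dagger$. Exchanging the two outcomes in any row preserves this value. So, for every $\Delta$,
$$F(f)\oplus F(g)=F(f\wedge g)\oplus F(f\vee g).\tag{11}$$
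By (2) and Monotonicity, it follows that
$$F(f\wedge g)^+=F(f)^+\wedge F(g)^+,\qquad F(f\vee g)^-=F(f)^-\vee F(g)^-.$$

For nonempty $A$ and all $x\in[0,1]$, define $u_A(x)=F(x_A1)^+$ and $\ell_A(x)=F(x_A0)^-$. An act $f$ is the minimum of the acts $f(\omega)_{\{\omega\}}1$ and the maximum of the acts $f(\omega)_{\{\omega\}}0$. Therefore
$$F(f)^+=\min_\omega u_\omega(f(\omega)),\qquad F(f)^-=\max_\omega\ell_\omega(f(\omega)).\tag{12}$$
In particular, $u_A=\min_{\omega\in A}u_\omega$ and $\ell_A=\max_{\omega\in A}\ell_\omega$. All these maps are continuous and nondecreasing.

Next I show that $u_A$ is constant on $[0,a]$. For $j\in\mathbb Z_2$, let $h_j$ be 0 on $A\times\{j\}$ and 1 elsewhere. Let $c_j$ be its value under the conditional of $\Delta^\dagger$ on $A\times\mathbb Z_2$. Lemmas 1 and 2 give
$$F((c_j)_A1)=\mathcal E(\Delta^\dagger,h_j)=F(0_A1)\oplus1,$$
so $u_A(c_j)=u_A(0)$.

On $A\times\mathbb Z_2$ we have $h_0\wedge h_1=0$ and $h_0\vee h_1=1$. Applying (11) to the conditional belief gives $c_0\oplus c_1=0\oplus1=a$. Thus some $c_j$ is at least $a$, and so $u_A(a)=u_A(0)$. Symmetrically, $\ell_A$ is constant on $[a,1]$.

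Restrict $u_\omega$ to $[a,1]$ and $\ell_\omega$ to $[0,a]$. Then (12) becomes (10), which gives (9). It remains to check the conditions of definition 7.

Condition (D2) follows from lemma 1(i). For (D3), let $\omega\in A$ and $c=\mathcal E(\Delta_A,x_{\{\omega\}}1)$. Lemma 1(ii) gives $u_\omega(x)=u_A(c^+)$, and $c^+=u^{\Delta_A}_\omega(x)$. The argument for $\ell$ is symmetric.

The first part of (D1) is Unanimity. For the second, the set $N=\{\omega:u_\omega(a)=a\}$ is nonempty. If $a=0$, any member of $N$ will do. If $a=1$, then $N=\Omega$, and $\ell_\Omega(a)=a$ supplies the state. If $0<a<1$, then (10) gives $F(1_N0)^+>a$. Hence $a=F(1_N0)^-=\max_{\omega\in N}\ell_\omega(a)$, as required. ∎

On $\mathbf V$, (D2) gives all states of a frame the same maps, and (D1) makes them identities. Formula (9) is then $\mathcal M_a$, which recovers theorem 1.

For possibility distributions with conditioning by division, the maps
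$$u^\pi_\omega(x)=1-\pi(\omega)(1-x),\qquad\ell^\pi_\omega(x)=\pi(\omega)x$$
form a discount system for every $a$. This gives a version of the binary utility of Giang and Shenoy [7]. So theorem 4 includes operators that do use degrees of belief.

## 6 DISCUSSION

The anchor formula has a longer history than its use in sequential decisions. Fung and Fu [4] derived it for continuous monotone semilattice operations, and [14] surveys that literature. The intermediate value argument in lemma 4 is an approximate form of a standard argument for such operations. Nehring and Puppe [15] obtained the corresponding preference on sets of outcomes from strong independence. In these works, as in [5], the input carries no degrees of belief. In theorem 2 it does, and their irrelevance is the conclusion.

The closest work on non-vacuous beliefs concerns particular models or a particular calculus. Giang and Shenoy [8] give a decision theory for partially consonant belief functions. Giang [6] examines the sequential consistency of that model and of the Jaffray–Wakker model. Fargier and Guillaume [3] prove impossibility theorems for compensatory criteria on compound belief-function lotteries. Theorem 2 prescribes no rule for conditioning or compounding, covers credal sets, and lists all the solutions of (1). I know of no earlier counterpart of its small-imprecision form or of theorem 3.

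For memberwise Bayesian conditioning on the whole of $\mathbf K$, the collapse can be anticipated from dilation [17], because conditioning $\Delta^\dagger$ on either column produces vacuous belief. That explanation suggests replacing the conditioning rule or limiting the imprecision. Theorem 2 shows that neither removes the collapse.

Another line of work derives Bayesian structure, or sure-thing conditions, from dynamic requirements [1, 10, 12]. For a fixed probability, Kupper and Schachermayer [13] obtain expected-utility certainty equivalents from time consistency under strict monotonicity and regularity assumptions. Expected utility satisfies the requirements of those papers. Here the operator must evaluate imprecise beliefs too, and this excludes expected utility even on the precise ones.

The hypotheses indicate which options remain. One can require consistency only along a fixed filtration, as with rectangular sets of priors [2]. One can let the update depend on the decision problem and the chosen act [11], which definition 3 does not allow. One can also work in a framework, such as possibility theory, that has nontrivial discount systems. My proofs for $\mathbf B$ and $\mathbf K$ use auxiliary frames of unbounded size, so they do not classify operators on a single fixed frame. I do not claim that the constants in theorem 3 and corollary 2 are optimal.

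Finally, [5] proposes to compare decision models under the assumption that they are continuous in the belief. For $\mathbf B$ and $\mathbf K$, theorem 2 shows that no consistent operator is continuous as belief approaches certainty. Choose outcomes with $x\oplus y\ne y$. A bet between them keeps the value $x\oplus y$ as the probability of $y$ tends to one, although its value in the limit must be $y$.

## 7 CONCLUSION

For belief functions and credal sets on finite frames, Unanimity, Relabeling and consistency for all partitions force a ce operator to combine the possible outcomes by a semilattice operation. This holds for every outcome set and every act-independent conditioning rule, and already within the beliefs of arbitrarily small positive imprecision. On $[0,1]$, Monotonicity and Continuity reduce the solutions to Giang's anchor rules, and an operator with these properties and defect $\varepsilon$ lies within $15\varepsilon$ of one of them. In any extensible framework, the monotone continuous consistent operators are exactly those given by discount systems.
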